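\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Div}{div}
\newcommand{\dif}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\be}{\mathbf e}
\newcommand{\bv}{\mathbf v}

\begin{document}

\title{How far is kinetic Dyson Brownian motion from being Markovian?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Perruchaud showed that the eigenvalues of kinetic Brownian motion in the $d\times d$ Hermitian matrices, together with their velocities, are not Markovian for $d\geq3$, although the eigenvalues have a Markovian scaling limit. We measure the defect, for the motion started at zero with a uniform velocity. The squared Hellinger distance from the law of the whole path after time $T$ to the set of all Markov laws has order $\min(1,\sqrt{d^3/T})$, uniformly in $d\geq3$ and $T>0$. For $T\geq d$ the least relative entropy has order $\sqrt{d^3/T}$, and an explicit kinetic diffusion attains this order. If $d\to\infty$ and $T=o(d^3)$, the law is asymptotically singular to every Markov law. The lower bounds come from rare avoided crossings.
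\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal H_d$ be the space of $d\times d$ complex Hermitian matrices, with the Hilbert--Schmidt norm. Dyson \cite{Dyson} found that the spectrum of a Brownian motion in $\mathcal H_d$ is a Markov process. Perruchaud \cite{Per} asked whether this survives for kinetic Brownian motion, the $\mathcal C^1$ process $H$ whose velocity $\dot H$ is a Brownian motion on the unit sphere. Writing $\Lambda$ for the ordered eigenvalues, he proved that $(\Lambda,\dot\Lambda)$ is Markovian for $d=2$ and for no larger $d$. He also proved that $\Lambda^L_t=\Lambda_{L^2t}/L$ converges in law to a multiple of Dyson's process as $L\to\infty$.

Each of these two results limits how far the other can be pushed. The first might hold in the strong form that $(\Lambda,\dot\Lambda)$ is singular to every Markov process. The second might hold in the strong form that the late trajectory, microscopic details included, is close to a Markov process in total variation. In this paper we find the time at which one behaviour gives way to the other.

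Throughout, $H_0=0$ and $\dot H_0$ is uniform. For $T>0$, let $P_T$ be the law of $(\Lambda_t,\dot\Lambda_t)_{t\geq T}$. Let $\mathcal M_T$ be the set of laws on $\mathcal C([T,\infty),\mathbb R^{2d})$ with the simple Markov property; we require neither time homogeneity nor any regularity. We write $\Aff(P,Q)=\int\sqrt{\dif P\,\dif Q}$ for the affinity, $\mathsf H^2=1-\Aff$ for the squared Hellinger distance, and $\Ent(P|Q)$ for the relative entropy. Recall that $\mathsf H^2\leq d_{\mathrm{TV}}\leq\sqrt2\,\mathsf H$ and $2\mathsf H^2\leq\Ent$. Finally, let $\overline P_T\in\mathcal M_T$ be the law of the kinetic diffusion
\begin{equation}\label{eq:model}
\begin{gathered}
\dif\dot\lambda_i=\frac{2(1-|\dot\lambda|^2)}{d(d-1)}\sum_{j\neq i}\frac{\dif t}{\lambda_i-\lambda_j}-\frac{d^2-1}2\dot\lambda_i\,\dif t+\dif M_i,\\
\dif\lambda_i=\dot\lambda_i\,\dif t,\qquad \dif\langle M_i,M_j\rangle=(\delta_{ij}-\dot\lambda_i\dot\lambda_j)\,\dif t,
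\end{gathered}
\end{equation}
where $M$ is a continuous martingale, started at time $T$ from the law of $(\Lambda_T,\dot\Lambda_T)$. For $d=2$ this is the exact equation found in \cite{Per}.

\begin{theorem}\label{thm:main}
Let $H_0=0$ and let $\dot H_0$ be uniform. There are universal constants $0<c<C$ such that the following holds for $d\geq3$.
\begin{enumerate}
\item For all $T>0$,
\[ c\min\big(1,\sqrt{d^3/T}\big)\leq\inf_{Q\in\mathcal M_T}\mathsf H^2(P_T,Q)\leq C\min\big(1,\sqrt{d^3/T}\big). \]
\item For all $T\geq d$,
\[ c\sqrt{d^3/T}\leq\inf_{Q\in\mathcal M_T}\Ent(P_T|Q)\leq\Ent(P_T|\overline P_T)\leq C\sqrt{d^3/T}. \]
\item If $d\to\infty$ and $T/d^3\to0$, then $\inf_{Q\in\mathcal M_T}d_{\mathrm{TV}}(P_T,Q)\to1$.
\end{enumerate}
\end{theorem}

Thus $(\Lambda^L_t,\dot\Lambda^L_t)_{t\geq1}$ is asymptotically Markovian in total variation if and only if $L/d^{3/2}\to\infty$. Also, for $T\geq d$ the law $P_T$ is absolutely continuous with respect to $\overline P_T$. Even an infinitely long observation of the spectrum after time $T$ therefore cannot refute the Markov property with certainty. We do not determine the exact order of the total variation distance when it is small.

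The exponent has a simple interpretation. The velocity decorrelates in time $d^{-2}$, during which an eigenvalue moves by $d^{-3}$. When two eigenvalues come this close, their repulsion depends visibly on a hidden entry of $\dot H$, about which their recent past gives information. Typical gaps at time $t$ have size $d^{-5/2}\sqrt t$, so by level repulsion such an avoided crossing is under way with probability about $d(dt)^{-3/2}$. The expected number of them after time $T$ then has order $\sqrt{d^3/T}$.

Section \ref{sec:outline} deduces Theorem \ref{thm:main} from five lemmas, which are proved in Section \ref{sec:proofs}.

For kinetic Brownian motion and its homogenisation, see Li \cite{Li} and Angst, Bailleul and Tardif \cite{ABT}. The negative result of \cite{Per} is qualitative, as is that of Adler, Nordenstam and van Moerbeke \cite{ANvM} for three consecutive minors of a Hermitian Brownian motion. Equation \eqref{eq:model} comes from replacing a force by its conditional mean, an idea of Gy\"ongy \cite{Gyongy}. Upper bounds on the error of such effective dynamics are known for time marginals and for paths on bounded intervals \cite{LLO,DLPSS,HNS}. Here a direct use of Girsanov's theorem produces the divergent integral $\int^\infty\dif t/t$, and we gain the missing decay from the filtering equation of Fujisaki, Kallianpur and Kunita \cite{FKK}. Our one-time estimates on small gaps follow Vinson \cite{Vinson} and Ben Arous and Bourgade \cite{BB}. Lemma \ref{lem:test} is an elementary form of the Hellinger process method \cite[Chapters IV--V]{JS}, and Lemma \ref{lem:count} adapts the $H^{-1}$ variance bound of Kipnis and Varadhan \cite{KV}.

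\section{Setting and Proof Outline}\label{sec:outline}

From now on $d\geq3$. Constants $c,C>0$ are universal unless they carry a parameter as a subscript.

\subsection{Change of scale}

Set $N=d^2$, $m=N-d$, $\gamma=(N-1)/2N$, and
\[ X_t=d^3H_{t/d^2},\qquad V_t=\dot X_t,\qquad \dif V=\Pi_V\,\dif W-\gamma V\dif t. \]
Here $W$ is a Brownian motion in $\mathcal H_d\simeq\mathbb R^N$ and $\Pi_V$ is the projection on $V^\perp$, so $V$ is a stationary Brownian motion on the sphere $\mathbb S$ of radius $\sqrt N$. \emph{All times below, including $T$, are measured on this new scale.} The relevant parameters are
\[ \nu=\sqrt{d/T},\qquad p=d\nu^3,\qquad \iota=d\nu,\qquad \varepsilon=Tp=d\iota. \]
The rate in Theorem \ref{thm:main} is $\varepsilon$, and the hypothesis of part (2) reads $\iota\leq1$. All the lemmas assume $\iota\leq1$.

Let $\lambda$ be the ordered spectrum of $X$, let $a=\dot\lambda$ and $Y=(\lambda,a)$, and abbreviate $\lambda_{ij}=\lambda_i-\lambda_j$ and $a_{ij}=a_i-a_j$. Let $\mathcal G_t$ be the filtration of $(X,V)$ and $\cF_t=\sigma(Y_s:T\leq s\leq t)$. A hat denotes conditional expectation given $\cF_t$.

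The spectrum of $X_T$ is almost surely simple (Section \ref{ssec:iso}). By \cite[Theorem 1, Lemmas 1 and 2]{Per}, it stays simple, and in a suitable moving eigenbasis the matrix $A$ of $V$ has diagonal $a$, while $(\lambda,A)$ is a diffusion with generator
\[ \mathcal L=Z+\tfrac12\Delta_{\mathbb S},\qquad Z\lambda=a,\qquad ZA=A\dot u-\dot uA. \]
Here $Z$ is a vector field, $\dot u_{ij}=-A_{ij}/\lambda_{ij}$ for $i\neq j$, and $\dot u_{ii}=0$. Let $B\in\mathbb R^m$ be the off-diagonal part of $A$, and put
\[ r^2=\frac{|B|^2}m=\frac{N-|a|^2}m\leq\frac32,\qquad w_{ij}=\frac{|A_{ij}|^2}{r^2}. \]
Since $A$ is a spherical Brownian motion with locally bounded drift and $m\geq2$, $r$ never vanishes. The diagonal of the equation for $A$ is
\begin{equation}\label{eq:a}
\begin{gathered}
\dif a=(\overline\Phi-\gamma a+r^2k)\,\dif t+\dif M,\qquad \dif\langle M\rangle=\sigma^2\dif t,\qquad\sigma^2=\operatorname{id}-aa^{\mathsf T}/N,\\
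\overline\Phi_i=2r^2\sum_{j\neq i}\frac1{\lambda_{ij}},\qquad k_i=2\sum_{j\neq i}\frac{w_{ij}-1}{\lambda_{ij}}.
\end{gathered}
\end{equation}
Among these coefficients only $k$ is not a function of $Y$. Deleting it gives \eqref{eq:model} on the new scale.

\subsection{Avoided crossings}

Write $R_t=|X_t|$ and $\Theta_t=\sqrt{NT}\,X_t/R_t$. For a matrix with eigenvalues $\lambda$, let $\cN_x$ be the number of pairs $i<j$ with $|\lambda_{ij}|\leq x$, and let
\[ S=\sum_{i<j}\lambda_{ij}^{-2},\qquad S_1=\sum_{i<j}(1+\lambda_{ij}^2)^{-1},\qquad S_2=S^2-\sum_{i<j}\lambda_{ij}^{-4}. \]
These are evaluated at $X_t$ unless another argument is shown. For a universal constant $x_0\geq3$, define $f=\cN_{x_0}-\cN_{1/x_0}$ and the avoided crossing event
\[ E_t=\big\{r_t\geq1/x_0,\text{ and }x_0^{-2}\leq\lambda_{ij}(t)\leq x_0^2\text{ for some }i,j\big\}. \]

\begin{lemma}[proved in Section \ref{ssec:gaps}]\label{lem:gaps}
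One can choose $x_0$ so that the following holds, uniformly in $t\in[T,2T]$.
\begin{enumerate}
\item $\E[SS_1]\leq Cp$ and $\E S_2\leq Cp\iota$, both at $X_t$ and at $\Theta_t$.
\item If $\iota\leq c$, then $\E f(\Theta_t)\geq cp$ and $cp\leq\Prob(E_t)\leq Cp$.
\item If $d\to\infty$ and $\iota\to0$, then $\E(f(\Theta_t)-\one_{E_t})_+=o(p)$.
\end{enumerate}
\end{lemma}

The hidden force $k$ has mean square of order $\E S$, which is not integrable in time. We will see that the part of it predicted by the past of $Y$ is controlled by $\E[SS_1]$ instead. This gives the upper bound.

\begin{lemma}[proved in Section \ref{ssec:upper}]\label{lem:upper}
Equation \eqref{eq:model} has a global solution, unique in law, from any point with distinct $\lambda_i$ and $|\dot\lambda|<1$. Moreover $\Ent(P_T|\overline P_T)\leq C\varepsilon$.
\end{lemma}

\subsection{A test against all Markov laws}

Let $\cT$ be a set of integers in $[T+1,2T-1]$. A \emph{test} at time $t$ is a Borel function $\xi_t$ of $(Y_s)_{t\leq s\leq t+1}$ with values in $[-1,1]$. Its true prediction is $\mu_t=\E[\xi_t|\cF_t]$. Under $Q\in\mathcal M_T$, its prediction has the form $q_t(Y_t)$. We take everywhere defined versions of both, with values in $[-1,1]$, and set
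\[ \Sigma=\sum_{t\in\cT}\big(\mu_t-q_t(Y_t)\big)^2. \]

\begin{lemma}[proved in Section \ref{ssec:test}]\label{lem:test}
$\Aff(P_T,Q)^4\leq\E\exp(-\Sigma/8)$ and $\Ent(P_T|Q)\geq\E\Sigma/8$.
\end{lemma}

The next lemma says that each avoided crossing contributes a fixed amount to $\Sigma$ on average, whatever $Q$ is.

\begin{lemma}[proved in Section \ref{ssec:memory}]\label{lem:memory}
For each $\theta\in(0,1]$ there are $\iota_\theta,c_\theta,x_\theta>0$ and integers $K_\theta,d_\theta\geq1$ with the following property. If $\iota\leq\iota_\theta$ and $t\in[T+1,2T-1]$, there is a test $\xi_t$ such that for every Borel $q:\mathbb R^{2d}\to[-1,1]$:
\begin{enumerate}
\item if $\Prob(E_t)\geq\theta p$, then $\E\big[(\mu_t-q(Y_t))^2;\,\cN_{x_\theta}(\Theta_t)\geq1\big]\geq c_\theta p$;
\item if $d\geq d_\theta$, $t\geq T+K_\theta$, $F\in\cF_{t-K_\theta}$ and $\Prob(F\cap E_t)\geq\theta p$, then $\E\big[(\mu_t-q(Y_t))^2;\,F\big]\geq c_\theta p$.
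\end{enumerate}
\end{lemma}

This suffices for the entropy. For the other distances we must rule out that the crossings are concentrated on a small set of trajectories.

\begin{lemma}[proved in Section \ref{ssec:count}]\label{lem:count}
Fix $x>0$ and let $\mathfrak N_x=\sum_{t\in\cT}\cN_x(\Theta_t)$.
\begin{enumerate}
\item For each $\delta>0$ there are $\varepsilon_0,z>0$, depending only on $x$ and $\delta$, such that $\E(\mathfrak N_x-z)_+\leq\delta\varepsilon$ whenever $\varepsilon\leq\varepsilon_0$.
\item If $d\to\infty$ and $|\cT|p\to\infty$, then $\E|\mathfrak N_x-\E\mathfrak N_x|=o(|\cT|p)$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:main}}

The upper bounds follow from Lemma \ref{lem:upper}; the one in part (1) is trivial when $\iota>1$. Restriction to a later half-line preserves the Markov property and decreases the three distances. The infima are therefore non-increasing in $T$. So it is enough to prove the lower bound of part (2) for small $\iota$, and that of part (1) for small $\varepsilon$.

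Take for $\cT$ all the integers of $[T+1,2T-1]$. By Lemma \ref{lem:gaps}(2), Lemma \ref{lem:memory}(1) applies with a universal $\theta$. Put $x=x_\theta$, and let $\Sigma'$ be the part of $\Sigma$ coming from the times with $\cN_x(\Theta_t)\geq1$. Then $\E\Sigma'\geq c\varepsilon$, and Lemma \ref{lem:test} gives part (2). Since $\Sigma'\leq4\mathfrak N_x$, Lemma \ref{lem:count}(1) provides a universal $z$ such that, for small $\varepsilon$,
\[ \E\min(\Sigma,4z)\geq\E\Sigma'-4\E(\mathfrak N_x-z)_+\geq c\varepsilon/2. \]
Hence $4\mathsf H^2\geq1-\Aff^4\geq\E[1-\exp(-\Sigma/8)]\geq c'\varepsilon$, which is part (1).

For part (3) we may replace $T$ by $\max(T,d^4)$, so that $\iota\to0$ and $\varepsilon\to\infty$. Consider any sequence of Markov laws $Q$, and fix $\alpha\in(0,1)$ and $z>0$. Let $\theta=c\alpha/3$, where $c\leq1$ is the constant of Lemma \ref{lem:gaps}(2), and let $K=K_\theta$. Use the tests of Lemma \ref{lem:memory}, with $\cT$ the set of multiples of $K+1$ in $[T+K,2T-1]$. The events
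\[ F_t=\Big\{\sum_{s\in\cT,\,s<t}(\mu_s-q_s(Y_s))^2\leq z\Big\}\in\cF_{t-K} \]
all contain $\{\Sigma\leq z\}$.

Suppose that $\Prob(\Sigma\leq z)\geq\alpha$ along a subsequence. By Lemmas \ref{lem:gaps} and \ref{lem:count}(2), eventually
\[ \sum_{t\in\cT}\Prob(F_t\cap E_t)\geq\E\Big[\sum_{t\in\cT}f(\Theta_t);\,\Sigma\leq z\Big]-o(|\cT|p)\geq2\theta|\cT|p. \]
Each term on the left is at most $Cp$, so at least $\theta|\cT|/C$ of them are at least $\theta p$. The definition of $F_t$ and Lemma \ref{lem:memory}(2) now give
\[ z+4\geq\E\sum_{t\in\cT}\one_{F_t}(\mu_t-q_t(Y_t))^2\geq c_\theta\theta|\cT|p/C\longrightarrow\infty, \]
a contradiction. Therefore $\limsup\Aff(P_T,Q)^4\leq\alpha+\exp(-z/8)$. As $\alpha$ and $z$ are arbitrary, the affinity tends to zero. \qed

\section{Proofs of the Lemmas}\label{sec:proofs}

\subsection{Isotropy}\label{ssec:iso}

We first control the radius. Fix $t$ and let $\phi(s)=(1-\exp(-\gamma s))/\gamma$. The process $\widetilde X_v=X_v+\phi(t-v)V_v$ satisfies
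\begin{equation}\label{eq:mart}
\dif\widetilde X_v=\phi(t-v)\,\Pi_{V_v}\dif W_v,\qquad\widetilde X_t=X_t.
\end{equation}
Let $s\leq t-1$, and let $\Pi$ be a $\mathcal G_s$-measurable orthogonal projection of corank one. On $[s,t)$, the process
\[ U_v=|\Pi\widetilde X_v|^2+(N-8)\int_0^{t-v}\phi^2 \]
has drift at least $6\phi(t-v)^2$, because $\Tr(\Pi\Pi_V)\geq N-2$. Its bracket grows at rate at most $4\phi(t-v)^2U_v$. By It\^o's formula, $U^{-2}$ is a positive local supermartingale. Since $N\geq9$, this gives the first two of the bounds
\begin{equation}\label{eq:radius}
\E|\Pi X_t|^{-4}\leq\frac C{N^2(t-s)^2},\qquad\E R_t^{-4}\leq\frac C{(Nt)^2},\qquad\E R_t^{12}\leq C(Nt)^6.
\end{equation}
The third follows from \eqref{eq:mart} and the Burkholder--Davis--Gundy inequality. The same supermartingale shows that $X_t\neq0$ almost surely, for every $t>0$.

The law of the path $(X,V)$ is invariant under the full orthogonal group $O(N)$. In particular $\Theta_t$ is uniform and $X_t$ has simple spectrum. Let $\cD\ni X_t$ be the $d$-dimensional space of Hermitian matrices commuting with $X_t$. The functions of $A$ that we use do not depend on the phases of the eigenvectors, so we may identify $a_t$ and $B_t$ with the projections of $V_t$ on $\cD$ and $\cD^\perp$. We record four consequences.

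\smallskip\noindent\textbf{(I1)} Given $X_t$ and $a_t$, the vector $B_t$ is uniform on a sphere of $\cD^\perp$. So $(w_{ij})_{i<j}$ is independent of $(X_t,a_t)$, and is distributed as a family of independent standard exponentials $\mathcal E_{ij}$ divided by their average. As $\E[\mathcal E|w]=w$, Jensen's inequality shows that each moment of $w_{ij}$ is bounded, and that
\begin{equation}\label{eq:w}
\E w_{ij}=1,\qquad\E\Big(\sum_{i<j}c_{ij}(w_{ij}-1)\Big)^4\leq C\Big(\sum_{i<j}c_{ij}^2\Big)^2.
\end{equation}
The density of $w_{ij}$ is $(1-2/m)(1-2y/m)^{m/2-2}\leq1$ on $[0,m/2]$. This is what fails for $d=2$, where $w_{12}=1$.

\smallskip\noindent\textbf{(I2)} Any function of the path and of $\cD$ that is invariant under simultaneous rotations, such as $(R_t,r_t)$, is independent of $\Theta_t$. Indeed, $O(N)$ acts transitively on the pairs made of a direction and a $d$-dimensional space containing it.

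\smallskip\noindent\textbf{(I3)} Given $X_t$, the component of $V_t$ in $X_t^\perp$ is isotropic. Both it and the radial component have length at most $\sqrt N$. Also $\sum_{i<j}\lambda_{ij}^2\leq dR^2$, whence $S\geq cd^3/R^2$ by Cauchy--Schwarz. Therefore
\begin{equation}\label{eq:aij}
\E[a_{ij}^2|X_t]\leq C(1+N\lambda_{ij}^2/R^2)\leq C(1+\lambda_{ij}^2S/d).
\end{equation}
Similarly, $mr_t^2$ is the product of $N|\Pi_{V_t}X_t|^2/R_t^2$ and an independent $\mathrm{Beta}(\frac m2,\frac{d-1}2)$ variable, whose inverse has mean $(N-3)/(m-2)$. By reversibility of $V$, the pairs $(V_t,X_t)$ and $(V_0,X_t)$ have the same law. So \eqref{eq:radius} gives $\E r_t^{-2}\leq C$ for $t\geq1$.

\smallskip\noindent\textbf{(I4)} Let $d\to\infty$, with $t\geq T\geq d^3$. By \eqref{eq:mart}, $\E R_t^2\sim4Nt$ and $\Var R_t^2\leq CNt^2$, so $R_t^2/4Nt\to1$ in probability. For $s\leq t$ we have $\E\langle V_s,X_t\rangle^2\leq C(N^2+Nt)$: use \eqref{eq:mart} for $X_t-X_s$, and reversibility for $X_s$. The component of $V_s/\sqrt N$ along $X_t$ thus tends to zero. Its component in $\cD\cap X_t^\perp$ has mean square at most $(d-1)/(N-1)$, by isotropy. Hence the projection of $V_s/\sqrt N$ on $\cD$ tends to zero in $L^2$, uniformly in $s$ and $t$. In particular $r_t\to1$ in probability.

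\subsection{Proof of Lemma \ref{lem:gaps}}\label{ssec:gaps}

Let $G$ be a standard Gaussian vector of $\mathcal H_d$. The correlation functions $\rho_n$ of the spectrum of $\sqrt TG$ are the Gram determinants of $\bv(y_1),\dots,\bv(y_n)$, where $\bv$ lists the first $d$ orthonormal Hermite functions for the weight $\exp(-y^2/2T)$; see \cite[Chapter 3]{AGZ}. We have $\int|\bv|^2=d$. A unit vector $g$ in the span of these functions satisfies $\|g^{(j)}\|_2\leq C\nu^j$ for $j\leq3$, by the ladder relations. The inequality $\|g\|_\infty^2\leq\|g\|_2\|g'\|_2$, applied to $g$, $g'$ and $g''$, then gives $|\bv^{(j)}|^2\leq C\nu^{2j+1}$ for $j\leq2$.

Put $\omega(y)=C\min(\nu,\nu^3y^2)$. Subtracting $\bv(y_1)$ from the other vectors when this helps, the inequalities of Hadamard and Fischer yield
\begin{equation}\label{eq:rho}
\begin{gathered}
\rho_2\leq|\bv(y_1)|^2\omega(y_2-y_1),\qquad\rho_3\leq|\bv(y_1)|^2\omega(y_2-y_1)\,\omega(y_3-y_1),\\
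\rho_4\leq\rho_2(y_1,y_2)\,\rho_2(y_3,y_4).
\end{gathered}
\end{equation}
Note that $\int\omega(y)y^{-2}\dif y\leq C\nu^2$. Sorting pairs of pairs by the number of indices they share, we obtain at $\sqrt TG$
\begin{equation}\label{eq:GUE}
\begin{gathered}
\E S_2\leq Cd^2\nu^4=Cp\iota,\qquad\E[SS_1]\leq\E S_2+Cp,\qquad\E\cN_x\leq Cpx^3,\\
|\E\cN_x-\E\cN_y|\leq Cd\nu|x-y|,\qquad\Var\cN_x\leq Cd(\nu^3x^3+\nu^6x^6).
\end{gathered}
\end{equation}
We also have $\int_{|y|\leq\sqrt{dT}}|\bv\wedge\bv'|^2\geq cp$, an inequality that does not depend on $T$ by scaling. For large $d$ it follows from the convergence of the kernel to the sine kernel in the bulk, which extends to first derivatives in each variable by the bound on $\bv''$. For each fixed $d$ it holds because the first two Hermite functions have a non-zero Wronskian. A Taylor expansion of $\rho_2=|\bv(y_1)\wedge\bv(y_2)|^2$ now gives $\E\cN_1(\sqrt TG)\geq cp$ for small $\nu$.

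To transfer these bounds, write $\sqrt TG=\varrho\Theta$, where $\Theta$ has the law of $\Theta_t$ and $\varrho=|G|/\sqrt N$ is independent of it. We have $\Prob(\varrho\leq1)\geq1/2$ and $\E\varrho^{-4}\leq C$. So for any $\Psi\geq0$ that is non-increasing under dilations,
\begin{equation}\label{eq:transfer}
\E\Psi(\Theta)\leq2\,\E\Psi(\sqrt TG).
\end{equation}
This applies to $SS_1$, $S_2$ and $\cN_x$. The first two also satisfy $\Psi(sX)\leq(1+s^{-4})\Psi(X)$, so part (1) follows from \eqref{eq:radius}. Furthermore, if $\zeta\in[0,1]$ and $(\zeta,R_t)$ is independent of $\Theta_t$, H\"older's inequality gives
\begin{equation}\label{eq:UI}
\E[\zeta\,\cN_x(X_t)]\leq Cpx^3\,\E\big[\zeta(\sqrt{NT}/R_t)^3\big]\leq Cpx^3(\E\zeta)^{1/4}.
\end{equation}

In the other direction, for small $\iota$,
\[ cp\leq\E\cN_{1/\varrho}(\Theta)\leq\E\cN_{x_0}(\Theta)+Cp\,\E[\varrho^{-3};\varrho<1/x_0]\leq\E f(\Theta)+Cp/x_0. \]
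Fix $x_0\geq3$ so large that $\E f(\Theta)\geq cp/2$, and that
\[ \Omega_t=\big\{1/x_0\leq R_t/\sqrt{NT}\leq x_0,\ r_t\geq1/x_0\big\} \]
has probability at least $1/2$; the latter is possible by \eqref{eq:radius} and (I3). With $f=f(\Theta_t)$, the event $E_t$ contains $\Omega_t\cap\{f\geq1\}$, so
\[ f-\one_{E_t}\leq f\one_{\Omega_t^c}+f(f-1)\leq f\one_{\Omega_t^c}+CS_2(\Theta_t). \]
By (I2), $\Omega_t$ is independent of $f$, and by (I4) its probability tends to one as $d\to\infty$. This proves part (3) and the lower bounds of part (2). The upper bound on $\Prob(E_t)$ is \eqref{eq:UI} with $\zeta=1$. \qed

\subsection{Proof of Lemma \ref{lem:upper}}\label{ssec:upper}

Consider \eqref{eq:a} without $k$. Its coefficients are smooth on the open set where $r>0$ and the $\lambda_i$ are distinct. Let
\[ \mathcal J=m\log r+2\sum_{i<j}\log|\lambda_{ij}|. \]
The contributions of $\overline\Phi$ and of $\dif\lambda=a\,\dif t$ to the drift of $\mathcal J$ cancel. The other terms are those of a projected spherical Brownian motion, and contribute
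\[ \frac m2\Delta_{\mathbb S}\log|B|=\frac m2\Big(\frac{m-2}{|B|^2}-\frac{N-2}N\Big)\geq-\frac m2. \]
So $\mathcal J+mt/2$ is a local submartingale. Each term of $\mathcal J$ is bounded above on bounded time intervals, since $|a|\leq\sqrt N$. Hence none of them can become unbounded below in finite time, and the solution is global.

Return to the true process. Stop $Y$ at a bounded time, and when it leaves a compact subset of the open set above; until then all coefficients are bounded. In the filtration $\cF$, equation \eqref{eq:a} holds with $\hat k$ in place of $k$ and with $\sigma\,\dif\widehat W$ in place of $\dif M$, where $\widehat W$ is the innovation Brownian motion. Since $\sigma^2\geq\frac23r^2\operatorname{id}$, the matrix $r^2\sigma^{-1}$ has operator norm at most $3/2$. We apply Girsanov's theorem and remove the stopping, which is legitimate as neither process explodes. This gives
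\begin{equation}\label{eq:girsanov}
\Ent(P_T|\overline P_T)\leq C\,\E\int_T^\infty|\hat k_t|^2\dif t.
\end{equation}

Fix a smooth odd function $\chi$ with $\chi(y)=1/y$ for $|y|\geq x_0^{-3}$, and let $k^\chi_i=2\sum_{j\neq i}\chi(\lambda_{ij})(w_{ij}-1)$. By \eqref{eq:w},
\begin{equation}\label{eq:k}
\E[|k|^4|Y_t]\leq CS^2,\qquad\E[|k^\chi|^4|Y_t]\leq CS_1^2,\qquad\E[|k-k^\chi|^2|Y_t]\leq CSS_1.
\end{equation}
We claim that also
\begin{equation}\label{eq:Zk}
\E[|Zk^\chi|^2|X_t]\leq CSS_1.
\end{equation}
Put
\[ \kappa=-\frac{Zr^2}{r^2}=\frac2m\sum_{i\neq j}\frac{w_{ij}a_{ij}}{\lambda_{ij}},\qquad\tau_{ijl}=r^{-3}\operatorname{Re}(A_{ij}A_{jl}A_{li}). \]
As $\sum a_{ij}^2\leq2dN$, the inequalities of Minkowski and Cauchy--Schwarz give $\E[\kappa^4|Y_t]\leq C(S/d)^2$. Expanding $ZA=A\dot u-\dot uA$, we find
\begin{align*}
\tfrac12Zk^\chi_i={}&\sum_ja_{ij}\Big(\chi'(\lambda_{ij})(w_{ij}-1)-2\frac{\chi(\lambda_{ij})}{\lambda_{ij}}w_{ij}\Big)+\kappa\sum_j\chi(\lambda_{ij})w_{ij}\\
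&+2r\sum_{j,l}\chi(\lambda_{ij})\Big(\frac1{\lambda_{il}}+\frac1{\lambda_{jl}}\Big)\tau_{ijl},
\end{align*}
where $i,j,l$ are distinct. Let $s_i=\sum_{j\neq i}(1+\lambda_{ij}^2)^{-1}\leq S$. Given $X_t$, each of the three terms has $L^2$ norm at most $C\sqrt{Ss_i}$:
\begin{itemize}
\item For the first, \eqref{eq:aij} gives the bound $C\sum_j(1+|\lambda_{ij}|\sqrt{S/d})/(1+\lambda_{ij}^2)$, which is at most $C(s_i+\sqrt{Ss_i})$.
\item For the second, use the bound on $\kappa$ and $\sum_j|\chi(\lambda_{ij})|\leq C\sqrt{ds_i}$.
\item For the third, the $\tau_{ijl}$ have bounded second moments given $(X_t,a_t)$. Those of two different triangles are orthogonal, as one sees by changing the sign of an entry belonging to only one of them.
\end{itemize}
Since $\sum_is_i=2S_1$, this proves \eqref{eq:Zk}.

The function $w_{ij}-1$ is homogeneous of degree zero in $B$, and is a spherical harmonic of degree two in $\mathbb R^m$. It follows that $\frac12\Delta_{\mathbb S}k^\chi=-k^\chi/r^2$, and that $k^\chi$ has zero bracket with $M$. Up to the same stopping times, the filtering equation of \cite{FKK} therefore reads
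\[ \dif\widehat{k^\chi}=\big(-r^{-2}\widehat{k^\chi}+\widehat{Zk^\chi}\big)\dif t+r^2\Cov(k^\chi,k\,|\,\cF_t)\,\sigma^{-1}\dif\widehat W. \]
Its initial value at time $T$ is zero by (I1). The squared Hilbert--Schmidt norm of the covariance is at most
\[ \widehat{|k^\chi|^2}\;\widehat{|k|^2}\leq\tfrac12SS_1\Big(S_1^{-2}\widehat{|k^\chi|^4}+S^{-2}\widehat{|k|^4}\Big), \]
whose mean is at most $C\E[SS_1]$ by \eqref{eq:k}. Apply It\^o's formula to $|\widehat{k^\chi}|^2$, use $r^{-2}\geq2/3$ and \eqref{eq:Zk}, and remove the stopping. Together with the last bound in \eqref{eq:k}, this gives
\[ \E\int_T^\infty|\hat k_t|^2\dif t\leq C\int_T^\infty\E[SS_1(X_t)]\,\dif t\leq C\int_T^\infty d^{5/2}t^{-3/2}\dif t\leq C\varepsilon, \]
where we used Lemma \ref{lem:gaps}(1) with $t$ in place of $T$. We conclude by \eqref{eq:girsanov}. \qed

\subsection{Proof of Lemma \ref{lem:test}}\label{ssec:test}

Let $\delta_t=q_t(Y_t)-\mu_t$ and $\Xi=\frac14\sum_{t\in\cT}\delta_t(\xi_t-\mu_t-\delta_t/2)$. Then
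\[ -\Xi=-\frac14\sum_t\delta_t(\xi_t-q_t(Y_t))-\frac\Sigma8,\qquad2\Xi+\frac\Sigma8=\frac12\sum_t\delta_t(\xi_t-\mu_t)-\frac\Sigma8. \]
Hoeffding's lemma, applied conditionally at the successive times of $\cT$, gives $\E_Q\exp(-\Xi)\leq1$ and $\E\exp(2\Xi+\Sigma/8)\leq1$. Two applications of Cauchy--Schwarz yield
\[ \Aff(P_T,Q)^2\leq\E\exp(\Xi)\,\E_Q\exp(-\Xi)\leq\big(\E\exp(-\Sigma/8)\big)^{1/2}. \]
The variational formula for entropy gives $\Ent(P_T|Q)\geq\E[-\Xi]-\log\E_Q\exp(-\Xi)\geq\E\Sigma/8$. \qed

\subsection{Proof of Lemma \ref{lem:memory}}\label{ssec:memory}

We isolate the hidden force between two colliding eigenvalues. We then show that it is not small, that the past sees it, that it affects the future, and that the present does not see it. All times lie in $[T,2T]$.

Fix a smooth odd $\psi$, equal to $1$ on $[x_0^{-2},x_0^2]$ and supported in $\{x_0^{-3}\leq|y|\leq x_0^3\}$. Define
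\[ \be_i=(1+S_1)^{-2}\sum_{j}\psi(\lambda_{ij}),\qquad\eta=r^2\be\cdot k^\chi,\qquad\eta^*=r^2\be\cdot k. \]
Let $I$ be the indicator of $\{\cN_{x_0^3}\geq1\}$. Then $\E I\leq Cp$, $I\leq CS_1$, and $|\be|^2(1+S_1)\leq CI$. By \eqref{eq:k}, $\E[\eta^4|Y_t]\leq CI$. For $\eta^*-\eta$ to be non-zero, there must be one gap in the support of $\psi$ and another below $x_0^{-3}$. So \eqref{eq:w} gives $\E[(\eta^*-\eta)^2|Y_t]\leq CS_2$.

We can write $\eta=\langle B,\cQ B\rangle$, with $\cQ=\cQ(\lambda)$ symmetric and traceless on $\mathbb R^m$. For a uniform unit vector $b$ of $\mathbb R^m$,
\begin{equation}\label{eq:quad}
\E\langle b,\cQ b\rangle^2=\frac{2\Tr\cQ^2}{m(m+2)}.
\end{equation}
Comparing with \eqref{eq:k} at $r=1$ shows that $\Tr\cQ^2\leq CI$. The bracket of $\eta$ grows at rate at most $4|\cQ B|^2$, which thus has mean at most $Cp$. As $\eta$ is a harmonic quadratic polynomial in $B$, we also have
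\begin{equation}\label{eq:bracket}
\tfrac12\Delta_{\mathbb S}\eta=-\eta,\qquad\dif\langle\eta,M\rangle=-\tfrac2N\eta\,a\,\dif t.
\end{equation}
Next, $Z\eta=-\kappa\eta+r^2\be\cdot Zk^\chi+r^2Z\be\cdot k^\chi$, and
\[ |Z\be|\leq C(1+S_1)^{-2}\sum_{i<j}|a_{ij}|(1+\lambda_{ij}^2)^{-3/2}. \]
By \eqref{eq:aij}, $\E[|Z\be|^2|X_t]\leq CS_1^2(1+S)/(1+S_1)^4\leq CS$. With (I1), \eqref{eq:k}, \eqref{eq:Zk} and the bound on $\kappa$, this gives $\E(Z\eta)^2\leq C\E[SS_1]$. In summary, for $|s-t|\leq1$,
\begin{equation}\label{eq:eta}
\begin{gathered}
\E\big[|\be|^2+|\be|^4+\eta^2+\eta^4+(\mathcal L\eta)^2\big]\leq Cp,\\
\|\eta_s-\eta_t\|_2\leq C\sqrt{p|s-t|},\qquad\|\eta^*_t-\eta_t\|_2\leq C\sqrt{p\iota}.
\end{gathered}
\end{equation}
Finally, define a process $O$ by
\[ \dif O=\be\cdot\big(\dif a-(\overline\Phi-\gamma a)\,\dif t\big)=\eta^*\dif t+\be\cdot\dif M. \]
Since $\be$ is $\mathcal C^1$ in time, the increment of $O$ over an interval is a Borel function of the path of $Y$ on that interval. We set it to zero on paths where it is undefined.

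\smallskip\noindent\emph{Step 1: the force is not small.} Let $F\in\cF_{t-1}$ satisfy $\Prob(F\cap E_t)\geq\theta p$. On $E_t$, choose the first pair with $\lambda_{ij}\in[x_0^{-2},x_0^2]$, and let $S'=S-\lambda_{ij}^{-2}\leq CS_2$. If $S'<x_0^{-6}$, no other pair contributes to $\be$, we have $S_1\leq2$, and
\[ \eta=\frac{r^2}{(1+S_1)^2}\Big(\frac{4(w_{ij}-1)}{\lambda_{ij}}+\eta'\Big),\qquad\E[\eta'^2|Y_t]\leq CS'. \]
In that case $|\eta|\leq y$ forces $|w_{ij}-1|\leq Cy$ or $|\eta'|>y$. The density bound in (I1) and Lemma \ref{lem:gaps} give, for $y\leq1$,
\[ \Prob(E_t,\ |\eta_t|\leq y)\leq Cp\,(y+\iota/y^2). \]
Taking $y=c\theta$ and $\iota$ small, we get $\E[\eta_t^2;F]\geq c\theta^3p$.

\smallskip\noindent\emph{Step 2: the past sees it.} For $\iota\leq\delta\leq1$, consider the $\cF_t$-measurable variable
\[ \zeta=O_t-O_{t-\delta}+\frac2N\int_{t-\delta}^t\be_s\cdot a_s\,\dif s. \]
By \eqref{eq:eta}, $\|\zeta\|_2\leq C\sqrt{p\delta}$. Write $\eta_t$ as the sum of $\eta_{t-\delta}$, of $\int_{t-\delta}^t\mathcal L\eta\,\dif s$ and of a square integrable martingale increment. Then \eqref{eq:bracket} and \eqref{eq:eta} give
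\[ \Big|\E\Big[\one_F\eta_t\int_{t-\delta}^t\be\cdot\dif M\Big]+\frac2N\E\Big[\one_F\int_{t-\delta}^t\eta_s\,\be_s\cdot a_s\,\dif s\Big]\Big|\leq Cp\delta^{3/2}. \]
Replacing $\eta_s$ and $\eta^*_s$ by $\eta_t$ in the time integrals costs at most $Cp\delta^{3/2}$, again by \eqref{eq:eta}. Hence
\[ \E[\one_F\hat\eta_t\zeta]=\E[\one_F\eta_t\zeta]\geq\delta\,\E[\eta_t^2;F]-Cp\delta^{3/2}. \]
Take $\delta=c\theta^6$, with $c$ small. By Step 1 and Cauchy--Schwarz, there is $c_1>0$ depending only on $\theta$ such that
\begin{equation}\label{eq:past}
\|\one_F\hat\eta_t\|_2\geq3c_1\sqrt p.
\end{equation}

\smallskip\noindent\emph{Step 3: it affects the future.} For $\delta'\leq1$, let $\xi^0=(O_{t+\delta'}-O_t)/\delta'$. By \eqref{eq:eta},
\[ \|\E[\xi^0|\cF_t]-\hat\eta_t\|_2\leq C\sqrt{p(\delta'+\iota)}. \]
Replacing $\eta^*$ by $\eta$ changes $\xi^0$ by at most $C\sqrt{p\iota}$ in $L^2$, and produces a variable with fourth moment at most $Cp/\delta'^2$. So for $h>0$,
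\[ \|(|\xi^0|-h)_+\|_2\leq C\sqrt{p\iota}+C\sqrt p/(\delta'h). \]
Let the test $\xi_t$ be $\xi^0/h$ truncated at $\pm1$. Choosing $\delta'$, $h$ and $\iota_\theta$ in terms of $\theta$, we ensure that
\begin{equation}\label{eq:future}
\|h\mu_t-\hat\eta_t\|_2\leq c_1\sqrt p.
\end{equation}

\smallskip\noindent\emph{Step 4: the present does not see it.} For part (1), take for $F$ the whole space, and let $F'=\{\cN_x(\Theta_t)\geq1\}\in\sigma(Y_t)$. Outside $F'$, $I=1$ forces $R_t/\sqrt{NT}<x_0^3/x$. By \eqref{eq:UI} and \eqref{eq:radius}, $\E[\eta_t^2;F'^c]\leq Cp/x$, which is at most $c_1^2p$ for a suitable $x=x_\theta$. Since $\E[\hat\eta_t|Y_t]=0$ by (I1),
\[ \|\one_{F'}(\hat\eta_t-hq(Y_t))\|_2\geq\|\one_{F'}\hat\eta_t\|_2\geq2c_1\sqrt p. \]
With \eqref{eq:future}, this proves part (1) with $c_\theta=c_1^2/h^2$.

For part (2), let $s=t-K$, $F\in\cF_s$ and $\bar\eta=\E[\eta_t|\cF_s\vee\sigma(Y_t)]$. By orthogonality and \eqref{eq:past},
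\[ \|\one_F(\hat\eta_t-hq(Y_t))\|_2\geq\|\one_F(\hat\eta_t-\bar\eta)\|_2\geq3c_1\sqrt p-\|\bar\eta\|_2. \]
It remains to show that $\|\bar\eta\|_2\leq c_1\sqrt p$ when $K$, and then $d$, is large.

Let $\mathcal W$ be the projection on $\cD^\perp$ of the span of $V_s$ and $X_s$, or equivalently of $V_s$ and $X_t-X_s$. Split $B_t=B'+B''$, with $B'\in\mathcal W$ and $B''\perp\mathcal W$. Given $\mathcal G_s$, the future is invariant under the rotations fixing $X_s$ and $V_s$. So given $(\mathcal G_s,X_t,a_t,B')$, the vector $B''$ is uniform on a sphere of $\cD^\perp\cap\mathcal W^\perp$, and the conditional mean of $\eta_t$ is
\[ \langle B',\cQ B'\rangle-\frac{|B''|^2}{m-\dim\mathcal W}\Tr(\cQ|_{\mathcal W}). \]
The fraction is bounded by $N/(m-2)\leq C$. Given only $X_t$ and $|B'|$, the pair $(B',\mathcal W)$ is isotropic in $\cD^\perp$. By Jensen's inequality, \eqref{eq:quad}, (I2) and \eqref{eq:UI},
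\[ \E\bar\eta^2\leq CN^{-2}\,\E\big[I(|B'|^4+1)\big]\leq Cp\big((\E|B'|^4/N^2)^{1/4}+N^{-2}\big). \]

By the equation for $V$, $\langle V_v,V_{v'}\rangle/N$ has mean $\exp(-\gamma|v-v'|)$ and variance at most $C/N$. So for fixed $K$ and $d\to\infty$, the Gram matrix of
\[ V_s/\sqrt N,\qquad(X_t-X_s)/\sqrt{NK},\qquad V_t/\sqrt N \]
converges in probability to a deterministic matrix. That matrix tends to $\operatorname{diag}(1,4,1)$ as $K\to\infty$. By (I4), projecting the three vectors on $\cD^\perp$ does not change the limit. Hence $|B'|^2/N\in[0,1]$ converges in probability, uniformly in $T$ and $t$, to a constant that tends to zero as $K\to\infty$. This concludes the proof. \qed

\subsection{Proof of Lemma \ref{lem:count}}\label{ssec:count}

Let $\mathbb S_T$ be the sphere of radius $\sqrt{NT}$, with its uniform probability and its Laplacian $\Delta$. The eigenvalues of $-\Delta$ are $\beta_n=n(n+N-2)/NT$. We first show that a centred function $g$ on $\mathbb S_T$, with harmonic components $g_n$, satisfies
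\begin{equation}\label{eq:KV}
\E\Big(\sum_{t\in\cT}g(\Theta_t)\Big)^2\leq C|\cT|\sum_{n\geq1}(1+\beta_n^{-1})\|g_n\|_2^2.
\end{equation}
Let $s<t$ be in $\cT$, and let $\vartheta$ be the angle between $X_s$ and $X_t$. By isotropy and the Funk--Hecke formula,
\[ \E[g(\Theta_s)g(\Theta_t)]=\sum_n\|g_n\|_2^2\,\E\mathsf P_n(\cos\vartheta), \]
where the normalised Gegenbauer polynomial is given by Laplace's integral
\[ \mathsf P_n(\cos\vartheta)=\int_{-1}^1(\cos\vartheta+\mathsf iy\sin\vartheta)^n\varpi(y)\,\dif y. \]
Here $\varpi$ is the probability density proportional to $(1-y^2)^{(N-4)/2}$.

The power in the integrand has modulus at most $\exp(-n(1-y^2)\sin^2\vartheta/2)$, so $|\mathsf P_n|\leq C(n\sin^2\vartheta)^{-3/2}$. As $N\geq9$, the functions $\varpi,\varpi',\varpi''$ vanish at $\pm1$, and $\int|\varpi'''|\leq CN^{3/2}$. Three integrations by parts give $|\mathsf P_n|\leq C(n^2\sin^2\vartheta/N)^{-3/2}$. Combining the two bounds, $|\mathsf P_n|\leq C(T\beta_n\sin^2\vartheta)^{-3/2}$. Now $\sin\vartheta=|\Pi_{X_s}X_t|/R_t$, so \eqref{eq:radius} and H\"older's inequality give $\E\sin^{-3}\vartheta\leq C(T/(t-s))^{3/2}$. Therefore
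\[ |\E\mathsf P_n(\cos\vartheta)|\leq C\min\big(1,(\beta_n(t-s))^{-3/2}\big). \]
The sum of this over $t>s$ is at most $C/\beta_n$, which proves \eqref{eq:KV}.

To use \eqref{eq:KV}, we write $\cN_x$ as a divergence plus a count at a much larger scale. Fix $b\in(0,1]$, let $\ell=b/\nu$, and assume $\ell\geq x$. This holds for small $\varepsilon$, and also for large $d$. Let $\varphi$ be the odd Lipschitz solution of
\[ \varphi'(y)+2\varphi(y)/y=\one_{|y|\leq x}-(x/\ell)^3\one_{|y|\leq\ell}. \]
It vanishes for $|y|\geq\ell$, and satisfies $|\varphi|\leq C_x/(1+y^2)$ and $|y\varphi|+|y^2\varphi'|\leq C_x/|y|$. Let $J(X)$ be the matrix with the eigenvectors of $X$ and the eigenvalues $J_i=\frac12\sum_j\varphi(\lambda_{ij})$. This is a Lipschitz vector field on $\mathcal H_d$, with $|J|\leq C_xS_1$ and
\[ \Div J=\sum_i\partial_iJ_i+2\sum_{i\neq l}\frac{J_i}{\lambda_{il}}=\cN_x-(x/\ell)^3\cN_\ell-\sum_{i<j}\sum_{l\neq i,j}\frac{\lambda_{ij}\varphi(\lambda_{ij})}{\lambda_{il}\lambda_{jl}}. \]
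The divergence $g^0$ on $\mathbb S_T$ of the tangential part of $J$ is obtained by subtracting
\[ \frac1{2NT}\sum_{i<j}\big((N-1)\lambda_{ij}\varphi(\lambda_{ij})+\lambda_{ij}^2\varphi'(\lambda_{ij})\big). \]
Thus $\cN_x=g^0+(x/\ell)^3\cN_\ell+\mathcal R$ almost everywhere on $\mathbb S_T$, where
\[ |\mathcal R|\leq C_x\sum_{i\neq j}\frac{\one_{|\lambda_{ij}|\leq\ell}}{|\lambda_{ij}|}\Big(\nu^2+\sum_{l\neq i,j}\lambda_{il}^{-2}\Big). \]
By \eqref{eq:transfer} and \eqref{eq:rho}, $\|\mathcal R\|_1\leq C_xp\ell^2\nu^2=C_xpb^2$. By \eqref{eq:transfer} and \eqref{eq:GUE}, $\|\ell^{-3}\cN_\ell\|_2^2\leq Cp^2/b^3$.

Apply the heat operator $\mathsf K=\exp(\Delta)$, which contracts $L^1$ and $L^2$, to obtain
\[ \cN_x=g+(x/\ell)^3\,\mathsf K\cN_\ell+\mathsf K\mathcal R,\qquad g=(1-\mathsf K)\cN_x+\mathsf Kg^0. \]
Since $g^0$ is a divergence, $\sum_n\beta_n^{-1}\|g^0_n\|_2^2\leq\|J\|_2^2$. So \eqref{eq:KV}, the bound $\cN_x+|J|\leq C_xS_1$ and Lemma \ref{lem:gaps}(1) give
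\[ \E\Big(\sum_{t\in\cT}g(\Theta_t)\Big)^2\leq C|\cT|\big(\|\cN_x\|_2^2+\|J\|_2^2\big)\leq C_x|\cT|p. \]

For part (1), use $|\cT|p\leq\varepsilon$ and $(y-z)_+\leq y^2/z$ to get
\[ \E(\mathfrak N_x-z)_+\leq C_x\Big(\varepsilon b^2+\frac{\varepsilon+\varepsilon^2b^{-3}}z\Big). \]
It suffices to choose $b$ small, then $z$ large, then $\varepsilon_0\leq1$ so small that $\ell\geq x$.

For part (2), keep $b$ fixed and let $d\to\infty$. In the notation of Section \ref{ssec:gaps}, $\cN_\ell(\Theta)=\cN_{\varrho\ell}(\sqrt TG)$, and $\varrho\to1$ in probability. By monotonicity and the second line of \eqref{eq:GUE}, $\cN_\ell(\Theta)/d$ differs from a deterministic quantity by $o(1)$ in probability. It is bounded in $L^2$, so $\|\cN_\ell-\E\cN_\ell\|_1=o(d)$. Since $\ell^{-3}=p/(db^3)$, we conclude that
\[ \E|\mathfrak N_x-\E\mathfrak N_x|\leq C_x\Big(\sqrt{|\cT|p}+|\cT|p\,\big(b^2+o(1)\big)\Big). \]
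As $b$ is arbitrary, this proves part (2). \qed

\end{document}
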